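# No-Regret Learning of Pure Nash Equilibria in Many-Agent Gaussian Process Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study black-box games whose utilities are independent Gaussian processes with the squared exponential kernel. Regret bounds based on information gain are vacuous here until the number of queries is exponential in the number of agents $n$, and a pure Nash equilibrium need not exist. We prove that both obstacles disappear in large games. With probability at least $1-1/n$, the game has an exact pure equilibrium, and an algorithm using noisy utility queries converges to one with cumulative regret $\mathrm{poly}(n)\sqrt{T\log T}$. Continuous actions are essential: on any grid, however fine, subexponentially many queries almost never find an exact pure equilibrium of the discretized game.

## 1 Introduction

A pure Nash equilibrium (NE) is an action profile at which no agent gains by deviating alone. In a black-box game, an analyst must find such a profile by running a simulator that returns noisy utilities. Han, Zhang and Chen (2024) model the utilities as independent Gaussian processes (GPs), charge every query its total gain from deviations, and confine the search to a shrinking region of interest (ROI). We use their model with the standard kernel and continuous actions.

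**Assumption 1.** Each of $n$ agents has action set $Q=[-L,L]^d$. The utilities $u_1,\dots,u_n$ are independent centered GPs with kernel $e^{-\|x-x'\|^2/2}$. A query $x\in\mathcal X=Q^n$ returns every $u_i(x)$ with independent $\mathcal N(0,\sigma^2)$ noise. The parameters $d,L,\sigma>0$ are fixed.

Rescaling covers every fixed lengthscale and signal variance. The model raises two questions.

1. *Is there a pure equilibrium to learn?* The utilities are not concave, and Nash's theorem supplies only mixed equilibria. Han et al. assume that a pure one exists.
2. *Can an ROI overcome the dimension?* The cube $\mathcal X$ contains $e^{\Omega(n)}$ profiles at mutual distance $\Omega(\sqrt n)$, and their utilities are nearly independent. The maximum information gain $\gamma_T$, and any bound of the form $\sqrt{T\gamma_T}$, is therefore linear in $T$ up to an exponentially long horizon.

**Our Results and Implications.** Both answers are yes for large $n$.

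- With high probability, a pure NE exists and can be learned with regret $n^C\sqrt{T\log T}$. In particular, $\mathrm{poly}(n,1/\epsilon)$ queries find a pure $\epsilon$-NE (Theorem 1).
- With high probability there are at least $(cn)^{nd/2}$ pure equilibria (Corollary 1).
- On a grid, the expected number of pure equilibria is exactly one, and finding one takes exponentially many queries (Theorem 2).

The reason is geometric. A move of constant Euclidean length can change each action by only $O(n^{-1/2})$, yet it resamples a constant share of every agent's utility. A ball of constant radius thus contains exponentially many different strategic situations, although polynomially many queries learn the game on that ball to constant accuracy. The main work is to pass from constant accuracy to an exact equilibrium at polynomial cost.

## 2 Related Work

### 2.1 Bayesian optimization approach

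Al-Dujaili et al. (2018) and Picheny et al. (2019) proposed GP methods for equilibrium search. Tay et al. (2023), Han et al. (2024) and Zhang et al. (2025) proved no-regret guarantees through the information gain of the joint action space. Han et al. also assume that a finite discretization contains an exact NE, and that their confidence bounds on best responses are eventually attained inside the ROI. We keep their loss and their use of an ROI, and need neither assumption.

Our regions resemble the trust regions of Eriksson et al. (2019). Our last phase is finite-difference stochastic approximation in the style of Kiefer and Wolfowitz (1952).

### 2.2 Random games and random equations

A large finite game with i.i.d. continuous payoffs has a pure NE with probability tending to $1-1/e$ (Dresher, 1970). Positive correlation between agents, payoff ties, or a fixed tolerance $\epsilon$ can raise the limit to one (Rinott and Scarsini, 2000; Pradelski and Tarbush, 2025). Our model has none of these features. In the worst case, even approximate well-supported equilibria require exponentially many queries (Babichenko, 2016). We know of no earlier existence theorem or polynomial query bound for pure equilibria under Assumption 1.

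The closest technical work is Montanari and Subag (2024), which builds on the Hessian descent of Subag (2021). They solve slightly underdetermined random polynomial systems by finding negative curvature in the kernel of the Jacobian. Lemma 3(a) adapts their idea. We must also handle global best-response constraints, a square system, and noisy queries confined to small balls. Lemma 2 combines a second moment with concentration, following Frieze (1990).

## 3 Preliminaries and Problem Setup

The loss of a profile is
$$f(x)=\sum_{i=1}^n\Big[\max_{w\in Q}u_i(w,x_{-i})-u_i(x)\Big].$$
The regret of queries $x^1,\dots,x^T$ is $\sum_{t\le T}f(x^t)$.

Constants $C,c>0$ depend only on $d,L,\sigma$, and $n$ is sufficiently large. Put
$$N=nd,\quad m=\lceil n^{0.95}\rceil,\quad a=10^{-5},\quad B=\sqrt n\log n,\quad \zeta=e^{-\log^2n}.$$
We fix, in this order, a small $c_0\le\min(1,L/4)$, a small $\omega_0$, and a large $R$. The constants in Lemmas 1 and 3 do not depend on $\omega_0$ or $R$. Write $\mathcal X_0=[-c_0,c_0]^N$, and $\mathbb B(z,r)$ for a closed Euclidean ball.

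Let $\mathcal H$ be the Sobolev space $H^{d+2}(Q)$. Choose $K_0$ so that $|h|$, $|\nabla h|$ and $\|\nabla^2h\|$ are at most $K_0\|h\|_{\mathcal H}$ on $Q$. Product spaces carry the $\ell_2$ product norm. We regard each $u_i$ as a smooth function on $\mathbb R^N$. The *slice* and the own-action gradient of agent $i$ are
$$S_i(y)=u_i(\cdot,y_{-i})\in\mathcal H,\qquad F_i(y)=\nabla_{y_i}u_i(y)\in\mathbb R^d.$$
The notation $\nabla^2S_i$ refers to the Hessian in the slice variable $w\in Q$.

Let $g$ be the squared exponential GP on $Q$. Expanding the kernel about any fixed center $z$ gives, with $h=y-z$,
$$S_i(y)=e^{-\|h_{-i}\|^2/2}\sum_\mu g_{i,\mu}\frac{h^\mu}{\sqrt{\mu!}}.\tag{1}$$
Here $\mu$ ranges over multi-indices in the other agents' coordinates, and the $g_{i,\mu}$ are independent copies of $g$.

We call $A=\{1,\dots,n-m\}$ the *main* agents and the others the *reserve* agents. Write $F_A$ and $S_A$ for the main components, and $J=\nabla F_A$.

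## 4 Algorithms

### 4.1 A Smooth Certificate for Best Responses

We search for a profile at which all gradients $F_i$ vanish and all slices are concave. Let $\chi_\pm(w)=\pm1-|w|^2$. Decompose $h=\lambda_\pm(h)\chi_\pm+P_\pm h$ orthogonally in $\mathcal H$, and set
$$\theta_\pm(h)=\sqrt{1+K_0^2\|P_\pm h\|^2}-\lambda_\pm(h).$$
These functions are convex and have bounded first and second derivatives. They satisfy $\theta_\pm(0)=1$, $D\theta_\pm(h)[\chi_\pm]=-1$, and
$$\theta_\pm(h)\le-1\quad\Longrightarrow\quad\nabla^2h\preceq-I\text{ on }Q\ \text{ and }\ \pm h(0)\ge1.\tag{2}$$

Let $\psi$ vanish on $(-\infty,0]$ and satisfy $\psi''(s)=\min(s_+,1)^{18}$. For signs $b\in\{\pm\}^A$ and a margin $\kappa\in[1,2]$, define
$$\Psi_{b,\kappa}(y)=\sum_{i\in A}\Big[\tfrac12|F_i(y)|^2+\psi\big(\kappa+\theta_{b_i}(S_i(y))\big)\Big].$$
Since $\sqrt\psi$ is Lipschitz, $\sqrt{\Psi_{b,\kappa}(y)}$ is a $C$-Lipschitz function of $S_A(y)$ for each $y\in\mathcal X$. The algorithm uses only the all-plus signs. The analysis uses the others.

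### 4.2 Learning a Region of Interest

Let $\mathcal D\subset\mathcal X$ be compact and contained in a ball of radius $r$ centered in $\mathcal X$. The routine $\mathrm{Fit}(\mathcal D,\eta)$ repeatedly queries a point of largest posterior variance in
$$\{(w,y_{-i}):y\in\mathcal D,\ w\in Q,\ i\le n\}.$$
It stops when this variance is at most $\xi=\eta^5/(1+r)$. Hats denote quantities computed from the current posterior means.

### 4.3 Search through Nested Regions

Set $\omega_{j+1}=\omega_j^{1.1}$, $\kappa_0=2$ and $\kappa_{j+1}=\kappa_j-\omega_j^{0.01}$. We take $\omega_0$ small enough that $\sum_j\omega_j^{0.01}\le c_0/2$.

**Algorithm 1: Nested Equilibrium Search with Trust regions (NEST).**

1. Let $\mathcal D_0=[-R/\sqrt N,R/\sqrt N]^N$. Run $\mathrm{Fit}(\mathcal D_0,\omega_0)$ and let $z_0$ minimize $\hat\Psi_{+,2}$ on $\mathcal D_0$.
2. For $j=0,1,\dots$, while $\omega_j>n^{-a}$: run $\mathrm{Fit}(\mathbb B(z_j,\omega_j^{0.05}),\omega_j)$ and let $z_{j+1}$ minimize $\hat\Psi_{+,\kappa_{j+1}}$ on this ball. Call the last center $\bar z$.
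3. Run $\mathrm{Fit}(\mathbb B(\bar z,2n^{-a/50}),n^{-61})$. Choose $\hat x\in\mathbb B(\bar z,n^{-a/50})$ such that
$$\|\hat F(\hat x)\|\le n^{-40},\qquad\|\hat M^{-1}\|\le2n^{10},\qquad\nabla^2\hat S_i(\hat x)\preceq-0.8I\ \text{ for all }i.$$
Here $\hat M$ is the forward-difference Jacobian of $\hat F$ at $\hat x$ with step $n^{-20}$. Declare failure if no such point exists.
4. Put $x_0=\hat x$. For $e=0,1,\dots$, let $h_e=2^{-e}n^{-13}$. Query each of the $2N$ points obtained by changing one coordinate of $x_e$ by $\pm h_e$, repeating each query $\lceil n^{22}(e+1)h_e^{-4}\rceil$ times. Form the central-difference estimate $\tilde F_e$ of $F(x_e)$, and set $x_{e+1}=x_e-\hat M^{-1}\tilde F_e$.

Posterior variances do not depend on observed values. Hence $\bar z$ is independent of the reserve agents' utilities.

## 5 Theoretical Results

Assumption 1 is in force throughout, and the proofs are in Appendix B. We first bound the cost of learning a region.

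**Lemma 1.** Let $\eta\le c$, and let the integer $D$ satisfy $r^{2D}/D!\le\xi/8$. Then $\mathrm{Fit}(\mathcal D,\eta)$ makes at most $C(N+1)^{2D+2}\xi^{-3}$ queries. Given any earlier history, with probability at least $1-e^{-n}$ it achieves $\sup_{\mathcal D}\|\hat S-S\|\le\eta\sqrt n$.

A region of constant radius already contains a coarse solution.

**Lemma 2.** If $R$ is large enough, then $\min_{\mathcal D_0}\Psi_{+,2}\le n\omega_0/9$ with probability at least $1-e^{-cn}$.

Every coarse solution can be improved by a short move. The statement is uniform over points, so it applies to those that the algorithm selects.

**Lemma 3.** There is an event $\mathcal G$, determined by the main agents' utilities and of probability at least $1-e^{-cn}$, on which the following hold.

(a) Let $\omega\in[\zeta,\omega_0]$ and $1+\omega^{0.01}\le\kappa\le2$. For every $b$ and $x$ with $\mathbb B(x,\omega^{0.05})\subset\mathcal X_0$ and $\Psi_{b,\kappa}(x)\le n\omega$, some $y$ in this ball satisfies
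$$\Psi_{b,\kappa-\omega^{0.01}}(y)\le n\omega^{1.15}.$$

(b) Every $y\in\mathcal X_0$ with $\|F_A(y)\|\le n^{-10}$ is within distance $2n^{-2}$ of a point where $F_A=0$ and $JJ^\top\succeq n^{-4}I$.

The main agents leave exponentially many solutions to choose from, and one of them also suits the reserve agents.

**Lemma 4.** Condition on the main agents' utilities, and suppose $\mathcal G$ holds. Fix $\bar z$ and $\kappa\in[3/2,2]$ with $\|\bar z\|_\infty\le3c_0/4$ and $\Psi_{+,\kappa}(\bar z)\le n^{1-a}$. With conditional probability at least $1-Cn^{-2}$, either the derivative bound (3) of Appendix A fails, or some $x\in\mathbb B(\bar z,n^{-a/50})$ satisfies
$$F(x)=0,\qquad\|\nabla F(x)^{-1}\|\le n^{10},\qquad\nabla^2S_i(x)\preceq-0.9I\ \text{ for all }i\le n.$$

These lemmas give the main result.

**Theorem 1.** For all $d,L,\sigma$ there are $C$ and $n_0$ such that the following holds for $n\ge n_0$, with probability at least $1-1/n$ over the game and the noise. The queries of NEST converge to a strict pure Nash equilibrium $x^\star\in\mathcal X_0$ with $\|x^\star\|\le C$. Moreover, for all $T\ge1$,
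$$f(x^T)\le n^C\sqrt{\frac{\log(T+1)}{T}},\qquad\sum_{t=1}^Tf(x^t)\le n^C\sqrt{T\log(T+1)}.$$

**Corollary 1.** Each fixed $x\in[-L/2,L/2]^N$ is within distance $C$ of a pure NE with probability at least $1-1/n$. With probability at least $1-2/n$, the game has at least $(cn)^{nd/2}$ pure equilibria.

Discretization changes both existence and learnability.

**Theorem 2.** Let $G\subset Q$ be any finite set containing $\pm(L,\dots,L)$. The game restricted to $G^n$ has exactly one pure NE in expectation. Any algorithm making at most $e^{cn}$ queries in $\mathcal X$ outputs a pure NE of the restricted game with probability at most $e^{-cn}$. The constant $c$ does not depend on $G$.

**Remark.** Theorem 1 counts queries and does not bound the time spent optimizing the surrogates. The exponent $C$ and threshold $n_0$ given by the proof are very large, so NEST is not proposed as a practical method.

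## 6 Conclusions

Under the squared exponential prior, large games have pure equilibria, and small regions of interest are enough to learn one with polynomially many queries. It remains open whether polynomial running time is possible, and how the degree of the polynomial must depend on the lengthscale.

# Supplementary Material

## A Tools

**(T1) Gaussian measures** (Bogachev, 1998). A function that is $K$-Lipschitz in the Cameron–Martin (CM) norm deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2K^2}$. For a symmetric set $U$,
$$\mathbb P(g\in\tau+U)\ge e^{-\|\tau\|_{\rm CM}^2/2}\,\mathbb P(g\in U).$$
For our process, $\|\cdot\|_{\mathcal H}\le C\|\cdot\|_{\rm CM}$. Its CM space contains all polynomials times $e^{-|w|^2/2}$, so it is dense in $\mathcal H$ and $g$ has full support.

For $w_0\in Q$, put $\phi_{w_0}(w)=(w-w_0)e^{-|w-w_0|^2/2}$. Then $g=\nabla g(w_0)\cdot\phi_{w_0}+g^\perp$, where $\nabla g(w_0)\sim\mathcal N(0,I_d)$ is independent of $g^\perp$.

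**(T2) Hypercontractivity** (O'Donnell, 2014, Chapter 11). If $G,G'$ are $\rho$-correlated copies of a centered Gaussian element, then
$$\mathbb P(G\in U,\,G'\in U')\le[\mathbb P(G\in U)\,\mathbb P(G'\in U')]^{1/(1+|\rho|)}.$$

**(T3) Small singular values** (Szarek, 1991). For $j\le N/2$, the $j$-th smallest singular value of an $N\times N$ standard Gaussian matrix lies in $[cj/\sqrt N,Cj/\sqrt N]$ with probability at least $1-Ce^{-cj^2}$.

**(T4) Schechtman's deviation inequality** (Vershynin, 2018, Theorem 11.1.5). Let $G$ be a standard Gaussian matrix. Let $\varphi$ be positively homogeneous and subadditive, with $\varphi\le K\|\cdot\|_2$. For a standard Gaussian vector $\gamma$,
$$\mathbb E\sup_{x\in U}|\varphi(Gx)-\mathbb E\varphi(Gx)|\le CK\,\mathbb E\sup_{x\in U}|\langle\gamma,x\rangle|.$$
The bound is dimension-free and extends to $U\subset\ell_2$ through finite subsets.

**(T5) Chaining.** Let $Z_1,\dots,Z_n$ be independent, centered, continuous, Hilbert-valued Gaussian processes on a subset of a radius-$r$ ball in $\mathbb R^{4N}$. Suppose $\mathbb E\|Z_i(y)\|^2\le\delta^2$ and $\mathbb E\|Z_i(y)-Z_i(y')\|^2\le C\|y-y'\|^2$. Then, with probability at least $1-e^{-n}$,
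$$\sup_y\|Z(y)\|\le C\delta\sqrt{n\log(2+r/\delta)}.$$
Indeed, independence and (T1) give $\|Z(y)\|\le\delta(\sqrt n+t)$ outside probability $2e^{-t^2/2}$, and likewise for increments. Take a union bound over nets at scales $2^{-j}\delta$, of size at most $(1+2^{j+1}r/\delta)^{4N}$, and sum over $j$.

Apply (T5) with the directions included in the index. With probability at least $1-Ce^{-n}$, for all $y\in\mathcal X$, $0\le j\le3$ and unit vectors $v_1,\dots,v_j$,
$$\|\partial_{v_1}\cdots\partial_{v_j}S(y)\|\le B,\qquad\|\partial_{v_1}\cdots\partial_{v_j}F(y)\|\le B.\tag{3}$$

**(T6) Newton's method.** Suppose $\Phi$ has a $B$-Lipschitz Jacobian on $\mathbb B(y,2\delta)$. Suppose $M=\nabla\Phi(y)$ satisfies $MM^\top\succeq s^2I$ and $\|M^+\Phi(y)\|\le\delta\le s/(4B)$, where $M^+$ is the pseudoinverse. Then $\Phi$ has a zero in this ball, and the Jacobian there has least singular value at least $s/2$. This holds because $v\mapsto v-M^+\Phi(y+v)$ is a $\frac12$-contraction of the radius-$2\delta$ ball in the range of $M^+$.

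## B Proofs

### B.1 Proof of Lemma 1

We split the kernel as in Vakili et al. (2021). Expand it in monomial features about the center of the ball. Keep each feature that, for some $i$, has degree less than $D'$ in agent $i$'s coordinates and degree less than $D$ in the others.

At a permitted query $(w,y_{-i})$, these two degrees carry Poisson weights with means at most $4dL^2$ and $r^2$. The discarded variance is therefore at most
$$(4dL^2)^{D'}/D'!+r^{2D}/D!\le\xi/4$$
for some $D'\le C\log(1/\xi)$. At most $M_0=n(N+1)^DD'^d$ features are kept.

Suppose the routine makes $T$ queries, with prior kernel matrix $K$. Each has posterior variance above $\xi$, and this remains true if earlier calls are ignored. The information gain identity (Srinivas et al., 2010) gives
$$\frac{T\xi}{2\sigma^2}\le\log\det(I+K/\sigma^2)\le M_0\log(1+T/\sigma^2)+\frac{T\xi}{4\sigma^2}.$$
Since $\log(1+x)\le\sqrt x$, we get $T\le16\sigma^2M_0^2/\xi^2$, which proves the query bound.

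Given the data, the errors $Z_i=S_i-\hat S_i$ are independent centered GPs whose covariance is dominated by the prior covariance. On $\mathcal D$ we have $\mathbb E\|Z_i\|_{L^2}^2\le C\xi$ and $\mathbb E\|Z_i\|_{H^{2d+4}}^2\le C$. Sobolev interpolation gives $\mathbb E\|Z_i\|_{\mathcal H}^2\le C\sqrt\xi$. By (T5),
$$\sup_{\mathcal D}\|Z\|\le C\xi^{1/4}\sqrt{n\log(2+r/\xi)}\le\eta\sqrt n.\qquad\square$$

### B.2 Proof of Lemma 2

Fix a small $\eta>0$ and let $p=\mathbb P(\|g-3\chi_+\|\le\eta)>0$. Take $\Delta$ large, and put $\rho=e^{-\Delta^2/4}$ and $R=3\Delta/p$. By volume comparison, $\mathcal D_0$ contains a $\Delta$-separated set $Y$ with $|Y|\ge(R/3\Delta)^N\ge p^{-n}$.

For distinct $y,y'\in Y$ we have $\|y_{-i}-y'_{-i}\|^2\ge\Delta^2/2$. So the slices $S_i(y)$ and $S_i(y')$ have correlation at most $\rho$.

Let $Z$ count the $y\in Y$ with $\|S_i(y)-3\chi_+\|\le\eta$ for every $i\le n$. Then $\mathbb EZ\ge1$, and (T2) gives $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2p^{-2\rho n}$. Hence $\mathbb P(Z>0)\ge p^{2\rho n}/2$.

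The variable $U=\min_{y\in Y}\|(S_i(y)-3\chi_+)_i\|$ is $C$-Lipschitz in the CM norm, and $Z>0$ implies $U\le\eta\sqrt n$. By (T1),
$$\mathbb EU\le\eta\sqrt n+C\sqrt{1+\rho n\log(1/p)}\le2\eta\sqrt n$$
for large $\Delta$. A second use of (T1) gives $U\le3\eta\sqrt n$ with probability at least $1-e^{-cn}$.

Now $\theta_+(3\chi_+)=-2$, and $\sum_i|\nabla(3\chi_+)(y_i)|^2\le36R^2$ on $\mathcal D_0$. At the point attaining $U$ we therefore have $\sqrt{\Psi_{+,2}}\le C\eta\sqrt n+5R$. Choose $\eta$ small relative to $\sqrt{\omega_0}$. $\square$

### B.3 Proof of Lemma 3

Define the corrected second derivative
$$\ddot S_i[v,v']=\partial_v\partial_{v'}S_i+\langle v_{-i},v'_{-i}\rangle S_i,$$
and define $\ddot F_i$ in the same way. Call $y$ *regular* if, for each $k$ with $md\le k\le N/10$, there is a $k$-dimensional subspace $E$, with orthonormal basis $(h_p)$, having the following properties.

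**(R1)** $\|J|_E\|\le Ck/\sqrt n$. If $k=md$, then $\|J|_E\|\le\zeta$.

**(R2)** The numbers $q_i=\sum_p\|\partial_{h_p}S_i\|^2$ satisfy $\sum_{i\in A}q_i^{10}\le Cnk^{10}$.

**(R3)** Take any $\alpha_i\in\mathbb R^d$, $\beta_i\ge0$ and $\ell_i\in\{D\theta_\pm(h):h\in\mathcal H\}$. Put
$$s^2=\sum_{i\in A}(|\alpha_i|^2+\beta_i^2),\qquad H=\sum_{i\in A}\big(\alpha_i\cdot\ddot F_i+\beta_i\ell_i(\ddot S_i)\big).$$
Then the negative eigenvalues of $H|_E$ sum to at most $-csk^{3/2}$.

**(R4)** If $k=md$, there are a unit vector $h\in E$ and a subspace $V\subset\mathbb R^{N-md}$ such that:

- $\|J^\top\alpha\|\ge\|P_{V^\perp}\alpha\|-\zeta\|\alpha\|$ for all $\alpha$;
- $\|P_V\ddot F_A[h,h]\|\le n^{0.4}$;
- $\|\alpha\cdot\ddot F_A[h,\cdot]|_E\|\ge c\sqrt m\,\|\alpha\|$ for all $\alpha\in V$.

Let $\mathcal G$ be the event that (3) holds for $S_A,F_A$ and that every point of $\mathcal X_0$ is regular.

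We show that a fixed $y\in\mathcal X_0$ has these properties, with $0$ in place of $\zeta$ and $n^{0.39}$ in place of $n^{0.4}$, outside probability $e^{-cn^{1.02}}$. This suffices. A $\zeta^2$-net of $\mathcal X_0$ has $e^{O(n\log^2n)}$ points. By (3), moving from a net point to a nearby point changes each quantity by at most $n^C\zeta^2$, after normalizing $s=1$ in (R3) and $\|\alpha\|=1$ in (R4).

**Structure at a fixed point.** Use (1) with center $y$. The matrix $J$ depends only on coefficients of degrees $0$ and $1$. Outside its diagonal $d\times d$ blocks, its entries are i.i.d. standard Gaussians. Adding fresh entries, we can write $J$ as the first $N-md$ rows of $G+D_0$, where $G$ is an $N\times N$ standard Gaussian matrix and $D_0$ is block diagonal.

For coordinates $j,l$ not belonging to agent $i$, put $\Gamma_{i,jl}=\sqrt{1+\delta_{jl}}\,g_{i,e_j+e_l}$. Differentiating (1) shows that the $(j,l)$ entries of $\ddot S_i$ and $\ddot F_i$ are $\Gamma_{i,jl}$ and $\nabla\Gamma_{i,jl}(y_i)$.

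Fill in agent $i$'s rows and columns of $\Gamma_i$ symmetrically with fresh copies, scaled in the same way. The $\Gamma_i$ are then independent $\mathcal H$-valued GOE matrices, independent of $J$. The discrepancies $W_i=\ddot S_i-\Gamma_i$ and $W_i'=\ddot F_i-\nabla\Gamma_i(y_i)$ are supported on agent $i$'s rows and columns.

Each of $W_i$, $W_i'$, $D_0$ and the block diagonal of $J$ is a centered Gaussian array with total variance $O(n)$ and bounded covariance operator. By (T1), all their Frobenius norms are at most $n^{0.51}$, outside probability $e^{-cn^{1.02}}$. Each matrix position belongs to at most two agents, so
$$\Big\|\sum_i\big(\alpha_i\cdot W_i'+\beta_i\ell_i(W_i)\big)\Big\|_F\le Csn^{0.51}.\tag{4}$$
Let $E$ be spanned by the $k$ lowest eigenvectors of $J^\top J$, with a basis chosen as a function of $J$.

**Proof of (R1).** If $k=md$, then $E\subset\ker J$. In general, test $J$ on the $2k$ lowest right singular vectors of $G$. By (T3), the $2k$ lowest eigenvalues of $J^\top J$ sum to at most $Ck^3/n+Cn^{1.02}$. Since $k\ge n^{0.95}$, the $k$-th of them is at most $Ck^2/n$.

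**Proof of (R2).** The decomposition in (T1) gives
$$\partial_vS_i=(Jv)_i\cdot\phi_{y_i}-(J_{ii}v_i)\cdot\phi_{y_i}+\sum_jv_j\,g_{i,e_j}^\perp,$$
where $j$ runs over the other agents' coordinates and the $g^\perp_{i,e_j}$ are independent of $J$. We bound each term in the $\ell_{20}$ norm over $i$ of the $\ell_2$ norm over $v=h_p$.

By (R1), the first term contributes at most $Cn^{1/20}\sqrt k$. The second contributes at most $Cn^{0.51}\le Cn^{1/20}\sqrt k$. Given $J$, the norm of the third has mean at most $Cn^{1/20}\sqrt k$ and is $C$-Lipschitz. It exceeds twice this bound with probability at most $e^{-cn^{0.1}k}$.

**Proof of (R3).** Let $\Lambda_i(h)=\alpha_i\cdot\nabla h(y_i)+\beta_i\ell_i(h)$. Then $\|\Lambda_i\|\le C(|\alpha_i|+\beta_i)$. We claim also that
$$\operatorname{Var}\Lambda_i(g)\ge c(|\alpha_i|+\beta_i)^2.$$
On a linear function of unit slope in direction $\alpha_i$, the functional $\Lambda_i$ is at least $|\alpha_i|-C_1\beta_i$. On the appropriate $\chi_\pm$, its absolute value is at least $\beta_i-2\sqrt d\,c_0|\alpha_i|$. For small $c_0$, one of these is at least $c(|\alpha_i|+\beta_i)$. Approximating $\chi_\pm$ and the $d$ coordinate functions by fixed CM functions proves the claim.

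Normalize $s=1$ and expand $g$ in an orthonormal CM basis. Given $J$, the matrix $\sum_i\Lambda_i(\Gamma_i)|_E$ is a linear combination of independent $k\times k$ GOE matrices. Its coefficient vector has norm in $[c,C]$. The set of all such vectors has Gaussian complexity at most $C\,\mathbb E\|(g_i)_{i\in A}\|\le C\sqrt n$, where the $g_i$ are independent copies of $g$.

Apply (T4) to $\varphi(M)=\max_{0\preceq\Pi\preceq I}\operatorname{tr}(-\Pi M)$, which is $\sqrt k$-Lipschitz in the Frobenius norm. By the semicircle law, each mean is at least $ck^{3/2}$. The expected uniform deviation is $O(\sqrt{kn})=o(k^{3/2})$. By (T1), $\varphi\ge ck^{3/2}$ holds uniformly, outside probability $e^{-ck^2}$. By (4), passing to $H|_E$ changes $\varphi$ by at most $C\sqrt k\,n^{0.51}=o(k^{3/2})$.

**Proof of (R4).** Let $j=\lceil n^{0.7}\rceil$. Suppose $\alpha$, padded with zeros, is orthogonal to the $j$ lowest left singular vectors of $G$ and the $j$ highest of $D_0$. By (T3),
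$$\|J^\top\alpha\|\ge(cn^{0.2}-n^{0.16})\|\alpha\|\ge\|\alpha\|.$$
So the first requirement holds when $V$ is spanned by the $2j$ lowest left singular vectors of $J$.

Given $J$, the vectors $T_{pq}=P_V\big(\nabla\Gamma_i[h_p,h_q](y_i)\big)_{i\in A}$ for $p\le q$ are independent centered Gaussians with covariance $(1+\delta_{pq})I_V$. Call $p\le k/2$ *good* if $\|T_{pp}\|\le n^{0.36}$ and the matrix $(T_{pq})_{q>k/2}$ has least singular value at least $\sqrt k/2$.

These events are independent, and each fails with probability at most $e^{-cn^{0.7}}$. Hence at least $k/4$ indices are good, outside probability $e^{-ckn^{0.7}}$.

Summing the square of (4) over an orthonormal basis of $V$ gives $\sum_{p,q}\|P_VW'[h_p,h_q]\|^2\le Cn^{1.72}$. Some good $p$ therefore has $\sum_q\|P_VW'[h_p,h_q]\|^2\le Cn^{0.77}$. Since $n^{0.385}=o(n^{0.39})=o(\sqrt m)$, the vector $h=h_p$ meets the other two requirements.

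This proves $\mathbb P(\mathcal G)\ge1-e^{-cn}$.

**Part (a).** Let $y$ minimize $\Psi_{b,\kappa}(\cdot)+n\omega^{0.9}\|\cdot-x\|^2$ over $\mathbb R^N$. Comparison with $x$ and second-order optimality give
$$\Psi_{b,\kappa}(y)\le n\omega,\qquad\|y-x\|\le\omega^{0.05},\qquad\nabla^2\Psi_{b,\kappa}(y)\succeq-2n\omega^{0.9}I.$$
At $y$, put $t_i=\kappa+\theta_{b_i}(S_i)$, $\alpha_i=F_i$, $\beta_i=\psi'(t_i)$ and $\ell_i=D\theta_{b_i}(S_i)$. Define $s$ and $H$ as in (R3).

If $\beta_i>0$, convexity gives $\ell_i(S_i)\ge\theta_{b_i}(S_i)-1\ge-3$. So the chain rule gives, for unit $v$,
$$\nabla^2\Psi_{b,\kappa}[v,v]\le H[v,v]+\|Jv\|^2+C\sum_i(\psi'+\psi'')(t_i)\|\partial_vS_i\|^2+3\sum_i\beta_i.\tag{5}$$

Take $k=\max(md,\lceil n\omega^{0.45}\rceil)$. In either case, (R1) and $\omega\ge\zeta$ give $\|J|_E\|^2\le Cn\omega^{0.9}$. We also have $\psi'+\psi''\le C\psi^{0.9}$. Hölder's inequality and (R2) then give
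$$\sum_i(\psi'+\psi'')(t_i)\,q_i\le C(n\omega)^{0.9}n^{0.1}k,\qquad\sum_i\beta_i\le Cn\omega^{0.9}.$$

Sum (5) over an orthonormal basis of the negative eigenspace of $H|_E$. By (R3), $csk^{3/2}\le Ckn\omega^{0.9}$. Hence
$$s^2\le Cn^2\omega^{1.8}/k\le Cn\omega^{1.35}.$$
Finally, $\psi(t-\Delta)\le C\Delta^{-18}\psi'(t)^2$ for all $t$ and $0<\Delta\le1$. With $\Delta=\omega^{0.01}$,
$$\Psi_{b,\kappa-\Delta}(y)\le C\Delta^{-18}s^2\le Cn\omega^{1.17}\le n\omega^{1.15}.$$

**Part (b).** Take $E,h,V$ from (R4). Put $\rho=n^{-2}$, $y'=y+\rho h$ and $M=J(y')$. The correction in $\ddot F_A$ has norm at most $\|F_A(y)\|\le n^{-10}$. Taylor's theorem, (3), (R1) and (R4) give
$$\|F_A(y')\|\le B\rho^2,\quad\|P_VF_A(y')\|\le n^{0.4}\rho^2,\quad M=J(y)+\rho\ddot F_A[h,\cdot]+O(B\rho^2).$$

Suppose $\|M^\top\alpha\|\le1$, and write $\alpha=\alpha'+\alpha''$ with $\alpha'\in V$ and $\alpha''\perp V$. The first and third parts of (R4), together with (R1), give
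$$\|\alpha''\|\le1+C\rho B\|\alpha\|,\qquad c\rho\sqrt m\,\|\alpha'\|\le1+C\rho B\|\alpha''\|+C\rho^2B\|\alpha\|.$$
Since $\rho B^2=o(1)$, these imply $\|\alpha\|\le C/(\rho\sqrt m)$ and $\|\alpha''\|\le CB/\sqrt m$. Thus $M$ has least singular value at least $c\rho\sqrt m$, and
$$\|M^+F_A(y')\|=\sup_{\|M^\top\alpha\|\le1}\alpha\cdot F_A(y')\le C\rho\,n^{0.4}/\sqrt m.$$
Because $n^{0.4}B=o(m)$, (T6) applies. It gives a zero of $F_A$ within $\rho$ of $y'$, where the least singular value of $J$ is at least $c\rho\sqrt m\ge n^{-2}$. $\square$

### B.4 Proof of Lemma 4

**Step 1: many solutions for the main agents.** Let $M=\lceil n^{1-a}\rceil$. Let $I\subset A$ index the $M$ smallest values of $\|S_i(\bar z)\|$. On $\mathcal G$ we have $\sum_{i\in I}\|S_i(\bar z)\|^2\le2M\log^2n$. Each of the $2^M$ sign vectors $b$ that equal $+$ outside $I$ therefore satisfies
$$\Psi_{b,\kappa}(\bar z)\le n^{1-a}+CM\log^2n\le n^{1-a/2}.$$

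Apply Lemma 3(a) repeatedly, starting from $\omega=n^{-a/2}$ and replacing $\omega$ by $\omega^{1.15}$, until $\omega<\zeta$. The margin decreases by $o(1)$ in total. Then apply Lemma 3(b), which changes the slices by $o(1)$. We obtain a *candidate* $y^b\in\mathbb B(\bar z,3n^{-a/40})$ at which
$$F_A=0,\qquad JJ^\top\succeq n^{-4}I,\qquad\theta_{b_i}(S_i)\le-1\quad(i\in A).$$

By (2), $S_i(y^b)$ and $S_i(y^{b'})$ differ by at least $2$ at $w=0$ whenever $b_i\ne b_i'$. So the Hamming distance between $b$ and $b'$ is at most $CB^2\|y^b-y^{b'}\|^2$. A set of diameter $5n^{-a}$ thus holds only candidates from a Hamming ball of radius $o(M)$, and there are $2^{o(M)}$ of these.

Cover the reserve coordinates by $n^{Cm}=2^{o(M)}$ cells of diameter $n^{-a}$. It follows that any ball of radius $2n^{-a}$ in the main coordinates contains the projections $y^b_A$ of at most $2^{M/2}$ candidates.

**Step 2: a nearly orthogonal subfamily.** Put $p=M/\log_2n$. Among balls in the main coordinates with radius $r\in[n^{-a},1]$, choose one maximizing
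$$r^{-p}\,\#\{b:y_A^b\in\mathbb B(z_A,r)\}.$$
The unit ball about $\bar z_A$ scores $2^M$. Balls with $r\le2n^{-a}$ score at most $2^{M/2+aM}$. Hence the chosen radius exceeds $2n^{-a}$. By maximality, for $\lambda\in[1/2,1]$, a ball of radius $\lambda r$ holds at most $\lambda^p$ times as many projections as the chosen ball.

Let $Y$ be the set of candidates with $r/2\le\|y_A-z_A\|\le r$. It contains at least half of those in the chosen ball.

For a unit vector $v$, the part of $\mathbb B(z_A,r)$ where $\langle y_A-z_A,v\rangle\ge\tau r$ lies in a ball of radius $r\sqrt{1-\tau^2}$. Take $\tau=n^{-0.01}/2$. For each $y\in Y$, all but a fraction $4e^{-p\tau^2/2}\le e^{-n^{0.97}}$ of the $y'\in Y$ then satisfy
$$|\cos\angle(y_A-z_A,\ y_A'-z_A)|\le n^{-0.01}.\tag{6}$$

**Step 3: a small-ball estimate.** Let $w_0\in[-c_0,c_0]^d$, $h\in\mathcal H$ and $0<s\le1$. We claim that
$$\mathbb P\big(\nabla^2(h+sg)\preceq-I\text{ on }Q,\ |\nabla(h+sg)(w_0)|\le\zeta\big)\ge c\zeta^de^{-C(1+\|h\|^2)/s^2}.\tag{7}$$
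By the decomposition in (T1), the symmetric set $U=\{\|g\|\le C,\ |\nabla g(w_0)|\le\zeta\}$ has probability at least $c\zeta^d$.

Choose a CM function $\tilde\chi$ close to $\chi_+$, and put $\chi=\tilde\chi-\nabla\tilde\chi(w_0)\cdot\phi_{w_0}$. For small $c_0$, this function has bounded CM norm, zero gradient at $w_0$, and Hessian at most $-I$. With $C_2$ large, the event in (7) contains $\tau+U$, where
$$\tau=s^{-1}\big[C_2(1+\|h\|)\chi-\nabla h(w_0)\cdot\phi_{w_0}\big].$$
The shift inequality in (T1) proves (7).

**Step 4: satisfying the reserve agents.** Extend $z_A$ to a center $z$ using the reserve coordinates of $\bar z$. Both $z$ and $Y$ are independent of the reserve utilities. For $i\notin A$, separate from (1) the terms of degree exactly $300$ that involve only main coordinates. With $h=y-z$, this gives, for $y\in Y$,
$$S_i(y)=R_i(y)+s_{i,y}G_i(y),\qquad s_{i,y}^2=\frac{e^{-\|h_{-i}\|^2}\|h_A\|^{600}}{300!}\in[cn^{-0.006},1].$$
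Each $G_i(y)$ is a copy of $g$. The fields $G_i$ are independent of the $\sigma$-field $\mathcal R$ generated by the other coefficients. The correlation of $G_i(y)$ and $G_i(y')$ is the $300$th power of the cosine in (6).

Call $y$ *typical* if $\sum_{i\notin A}\|R_i(y)\|^2\le Cm$. By (T1), each $y$ is typical with probability at least $1-e^{-m}$. By Markov's inequality, at least three quarters of $Y$ is typical outside probability $4e^{-m}$.

Let $\mathcal A_y$ be the event that every reserve agent has $\nabla^2S_i(y)\preceq-I$ and $|F_i(y)|\le\zeta$. For typical $y$, (7) gives
$$p_y:=\mathbb P(\mathcal A_y\mid\mathcal R)\ge\exp(-Cmn^{0.006})\ge e^{-n^{0.96}}.$$
Put $X_y=\mathbf 1\{y\text{ typical}\}\mathbf 1_{\mathcal A_y}/p_y$ and $Z=|Y|^{-1}\sum_yX_y$. Then $\mathbb E[Z\mid\mathcal R]$ is the fraction of typical candidates.

If $y,y'$ satisfy (6), their correlation is at most $n^{-3}$, and (T2) gives $\mathbb E[X_yX_{y'}\mid\mathcal R]\le\exp(2n^{0.96-3})$. For every pair, this expectation is at most $e^{n^{0.96}}$. Therefore
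$$\operatorname{Var}(Z\mid\mathcal R)\le\exp(2n^{-2.04})-1+e^{n^{0.96}-n^{0.97}}\le Cn^{-2}.$$
By Chebyshev's inequality, $Z\ge1/2$ with probability at least $1-Cn^{-2}$.

**Step 5: conditioning of the full Jacobian.** Fix $y\in Y$ and condition on $(S_i(y),G_i(y))_{i\notin A}$. These variables determine $X_y$. We claim that the $md$ reserve rows of $\nabla F(y)$ remain independent Gaussian vectors, and that a row of agent $i$ has variance at least $\|v_{-i}\|^2/2$ in any direction $v$.

To see this, let $\Phi(y)$ and $\gamma$ be the unit coefficient vectors of $S_i(y)$ and $G_i(y)$ in (1). The vector $\partial_v\Phi$ has norm $\|v_{-i}\|$ and is orthogonal to $\Phi$. Moreover,
$$\langle\gamma,\Phi(z+h')\rangle=\frac{e^{-\|h'_{-i}\|^2/2}\,\langle h'_A,h_A/\|h_A\|\rangle^{300}}{\sqrt{300!}}$$
has value and gradient smaller than $0.01$ at $h'=h$. Projecting $\partial_v\Phi$ off $\Phi$ and $\gamma$ thus keeps at least half of its squared norm. Independence of the rows follows because the components of the $\nabla g_{i,\mu}(y_i)$ are independent.

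The space $\ker J(y)$ has dimension $md$. For each reserve row $\varrho$, belonging to an agent $i$, choose a unit vector $v\in\ker J(y)$ orthogonal to the other reserve rows, as a function of those rows. Let $\mathcal B_y$ be the event that some row has $\|v_{-i}\|\ge1/n$ and $|\varrho\cdot v|\le n^{-5}$.

The conditional probability of $\mathcal B_y$ is at most $Cmn^{-4}$. By Markov's inequality, $|Y|^{-1}\sum_yX_y\mathbf 1_{\mathcal B_y}<1/2$ outside probability $Cn^{-3}$. Together with Step 4, this yields a candidate $y$ for which $\mathcal A_y$ holds and $\mathcal B_y$ fails.

Now assume (3). If a row has $\|v_{-i}\|<1/n$, concavity of the slice gives
$$|\partial_vF_i(y)|\ge|v_i|-B/n\ge1/2.$$
Only the component $\varrho\cdot v$ of this vector can be nonzero. So $|\varrho\cdot v|\ge n^{-5}$ for every row. The reserve rows, restricted to $\ker J(y)$, therefore form a matrix whose inverse has norm at most $\sqrt{md}\,n^5\le n^6$.

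The matrix $\nabla F(y)$ is block triangular with respect to $(\ker J)^\perp\oplus\ker J$. Hence
$$\|\nabla F(y)^{-1}\|\le n^2+n^6+Bn^8\le n^9.$$
Since $\|F(y)\|\le\sqrt m\,\zeta$, (T6) gives an exact zero within $n^{10}\zeta$ of $y$, with inverse Jacobian norm at most $n^{10}$. All slices at $y$ have Hessian at most $-I$, so (3) gives the bound $-0.9I$ at the zero. The zero lies in $\mathbb B(\bar z,n^{-a/50})$. $\square$

### B.5 Proof of Theorem 1

**Cost of lines 1–3.** There are $O(\log\log n)$ calls to Fit, and each has $\xi\ge n^{-C}$. Lemma 1 applies to each with a constant $D$:

- In line 1, the radius and tolerance are constants.
- In line 2, $D=60$ suffices, since $r^{120}=\omega_j^6$.
- In line 3, the radius and tolerance are, up to constant factors, fixed negative powers of $n$.

These lines therefore use at most $n^C$ queries.

**Correctness of lines 1–2.** Assume (3), the event $\mathcal G$, the conclusion of Lemma 2, and that every fit is accurate. These events fail with total probability at most $e^{-cn}$.

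A fit with parameter $\eta$ estimates $\sqrt\Psi$ to within $C\eta\sqrt n$. So Lemma 2 gives $\Psi_{+,2}(z_0)\le n\omega_0$. If $\Psi_{+,\kappa_j}(z_j)\le n\omega_j$, then Lemma 3(a) gives
$$\sqrt{\Psi_{+,\kappa_{j+1}}(z_{j+1})}\le\sqrt{n\omega_j^{1.15}}+2C\omega_j\sqrt n\le\sqrt{n\omega_{j+1}}.$$
The radii in line 2 sum to at most $c_0/2$, and the margins stay at least $3/2$. Hence $\bar z$ meets the hypotheses of Lemma 4. It depends only on the main agents' utilities and noise, so that lemma applies and fails with probability at most $Cn^{-2}$.

**Correctness of line 3.** The last fit gives $\|\hat S-S\|\le n^{-60}$. By (3), the forward-difference Jacobian is within $n^{-18}$ of $\nabla F$ throughout $\mathbb B(\bar z,n^{-a/50})$. The point supplied by Lemma 4 therefore passes the test.

Let $\hat x$ be any point that passes. On $\mathbb B(\hat x,n^{-12})$, the map $x\mapsto x-\hat M^{-1}F(x)$ has Lipschitz constant at most
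$$2n^{10}(n^{-18}+Bn^{-12})\le1/4.$$
It moves $\hat x$ by at most $Cn^{-30}$, so it has a fixed point $x^\star$ within $n^{-29}$ of $\hat x$.

Throughout this ball, all slices have Hessian at most $-I/2$. Thus $x^\star$ is a strict pure NE, and on the ball
$$f(x)\le\|F(x)\|^2\le B^2\|x-x^\star\|^2.\tag{8}$$
Also $x^\star\in\mathcal X_0$ and $\|x^\star\|\le R+1$.

**Regret of line 4.** We show inductively that $\|x_e-x^\star\|\le h_e$. Each coordinate of $\tilde F_e$ has bias at most $Bh_e^2$ and Gaussian noise of standard deviation at most $\sigma n^{-11}h_e/\sqrt{e+1}$. So, outside probability $2Ne^{-cn(e+1)}$,
$$\|\tilde F_e-F(x_e)\|\le n^{-10}h_e/8.$$
This gives $\|x_{e+1}-x^\star\|\le h_e/4+h_e/4=h_{e+1}$. The failure probabilities sum to at most $e^{-cn}$.

By (8), a query $x^t$ in epoch $e$ has loss at most $4B^2h_e^2$. Its index satisfies $2^e\le t\le n^C(e+1)h_e^{-4}$. Hence $f(x^t)\le n^C\sqrt{\log(t+1)/t}$.

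The at most $n^C$ earlier queries have loss at most $2K_0\sqrt n\,B\le n^2$, so they obey the same bound after enlarging $C$. Summing over $t$ gives the regret bound. The total failure probability is $O(n^{-2})\le1/n$. $\square$

### B.6 Proof of Corollary 1

By stationarity, Theorem 1 applies to the game on $x+[-2L,2L]^N\supseteq\mathcal X$. It gives an equilibrium within Euclidean distance $C$ and coordinatewise distance $L/2$ of $x$. This point lies in $\mathcal X$, so it is also an equilibrium of the original game.

By volume comparison, $[-L/2,L/2]^N$ contains a $3C$-separated set of size at least $2(cn)^{N/2}$. By Markov's inequality, with probability at least $1-2/n$, at least half of its points have an equilibrium within distance $C$. These equilibria are distinct. $\square$

### B.7 Proof of Theorem 2

Let $\pi$ be the law of the almost surely unique maximizer of $g$ on $G$. The slices at a fixed profile are independent copies of $g$. So $x\in G^n$ is an equilibrium of the restricted game with probability $\prod_i\pi(x_i)$, and these probabilities sum to one.

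Draw fresh independent copies $\tilde g_i$ of $g$, let $x_i$ maximize $\tilde g_i$ on $G$, and define
$$\tilde u_i(y)=u_i(y)+e^{-\|y_{-i}-x_{-i}\|^2/2}\big[\tilde g_i(y_i)-u_i(y_i,x_{-i})\big].$$
This replaces the coefficient $g_{i,0}$ in the expansion (1) about $x$. Given $x$, the game $\tilde u$ therefore has the law of $u$ conditioned on $x$ being an equilibrium of the restricted game. Since $x\sim\pi^{\otimes n}$, the algorithm's success probability equals the probability that it outputs $x$ when run on $\tilde u$.

With probability at least $c$, all first partial derivatives of $g$ are positive on $Q$, by full support. Hence $\pi$ gives mass at least $c$ to each of the two corners, uniformly in $G$. Every action is at distance at least $L$ from one of them. For any fixed $y\in\mathcal X$, a Chernoff bound gives
$$\min_i\|y_{-i}-x_{-i}\|^2\ge c_1n\tag{9}$$
outside probability $e^{-c_1n}$.

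A run on $u$ is independent of $x$. So its $T$ queries and its output all satisfy (9), outside probability $(T+1)e^{-c_1n}$. Outside probability $e^{-n}$, all $\tilde g_i$ and $u_i(\cdot,x_{-i})$ are bounded by $n$. At a query satisfying (9), the observation laws under $u$ and $\tilde u$ are then within $Cn^2e^{-c_1n/2}$ in total variation.

Couple the two runs query by query. The run on $\tilde u$ outputs $x$ with probability at most
$$(T+1)e^{-c_1n}+CTn^2e^{-c_1n/2}+e^{-n}.$$
This is at most $e^{-cn}$ when $T\le e^{cn}$ and $c$ is small enough. $\square$
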